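# Prescribing Where a Chernoff-Optimal Pair Is Least Favorable in Robust Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gül recently showed that a pair maximizing every Chernoff affinity over two convex uncertainty classes need not be least favorable for one observation. This paper determines how far that separation extends, for i.i.d. observations and pairs with positive densities. Let $U_n$ be the set of priors at which the pair is not least favorable for $n$ observations. Each $U_n$ is open, and once one of these sets is empty, so are all later ones. There is no other restriction: every such sequence arises from one fixed Gaussian pair, with a simple null and a compact convex class of alternatives. A second construction has bounded likelihood ratios and uses six points. There, the sample sizes at which the pair is least favorable throughout a given nondegenerate compact interval of priors in $(0,1)$ can form any subset of the positive integers. Six is minimal, since on at most five points this set is always finite or cofinite.

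**Index Terms.** Chernoff functional, least favorable distributions, minimax robustness, stochastic order, convolution powers, hypothesis testing.

## I. Introduction

A robust test between uncertainty classes $\mathcal G_0$ and $\mathcal G_1$ is usually built from one pair of distributions. Large-deviation theory selects the pair by maximizing the Chernoff functional [1]

$$D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu,\qquad u\in(0,1).$$

Exact minimax theory asks for more: the Bayes risk of the pair should equal the minimax risk. For the classes of Huber and Strassen [2], [3], one pair meets this requirement at every sample size and every prior. Under a uniqueness assumption, Chernoff optimization identifies that pair [4].

Gül [5] proved that the converse fails. On three points, a pair can maximize $D_u$ for all $u\in(0,1)$ and still violate the single-sample minimax inequalities. The example exhibits a failure at $n=1$ and leaves open what can happen at other sample sizes.

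Several results might suggest that the behavior eventually becomes regular. Chernoff optimization gives nearly minimax tests [6]. Vera-Sigüenza and Esposito [7] obtain finite-sample bounds for Rényi projections, and exact least favorability under stochastic ordering. For two fixed experiments, larger Chernoff information eventually wins in a given decision problem [8], and strict Rényi dominance generically implies Blackwell dominance for all large $n$ [9]. Irregular behavior at initial sample sizes is also known. Stochastic domination of convolution powers can start arbitrarily late [10], and Blackwell dominance can hold for two copies and fail for three [9].

This paper gives a complete description of the possible behavior, for convex classes and pairs with positive densities. The failure sets $U_n$ obey two elementary constraints (Theorem III.1). Every sequence obeying them is realized by a fixed Gaussian pair that uniquely maximizes all Chernoff functionals (Theorem IV.3). For example, the pair can fail at every sample size and every prior. It can also be arranged that, for equal priors and $n\ge3$, the sample-mean test is minimax exactly when $n$ is prime.

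Arbitrary dependence on $n$ persists in the setting of [5], with a finite space and bounded likelihood ratios. On six points, least favorability throughout a bounded interval of log prior odds can hold on any prescribed set of sample sizes and on no others (Theorem V.2). For intervals of positive length, five points do not suffice (Theorem VI.1).

Perturbing along directions that preserve Chernoff optimality, and counting zeros of exponential sums, are ideas taken from [5]. The Gaussian construction uses the duality argument for approximate controllability of the heat equation [11]. The six-point construction uses Pólya's positivity theorem [12].

## II. Preliminaries

Throughout, $\mathcal G_0$ and $\mathcal G_1$ are convex sets of distributions with densities relative to a $\sigma$-finite measure $\mu$ on $\Omega$. The pair $(\hat G_0,\hat G_1)\in\mathcal G_0\times\mathcal G_1$ consists of distinct distributions with strictly positive densities. It is *uniformly Chernoff optimal* if it maximizes $D_u$ over $\mathcal G_0\times\mathcal G_1$ for every $u\in(0,1)$.

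The observations $X_1,\dots,X_n$ are i.i.d. Write $\ell=\log(\hat g_1/\hat g_0)$, $S_n=\sum_{i\le n}\ell(X_i)$ and $\mathbb N=\{1,2,\dots\}$.

### A. Least favorability at a given sample size and prior

A prior $(\pi_0,\pi_1)$ is represented by $t=\log(\pi_0/\pi_1)\in\mathbb R$. Up to the factor $\pi_1$, the error probability of a randomized test $\delta$ is

$$R_{n,t}(\delta;G_0,G_1)=e^t\,\mathbb E_{G_0^n}[\delta]+\mathbb E_{G_1^n}[1-\delta].$$

**Definition II.1.** The pair is *least favorable at* $(n,t)$ if

$$\inf_\delta\ \sup_{G_0,G_1}R_{n,t}(\delta;G_0,G_1)=\inf_\delta R_{n,t}(\delta;\hat G_0,\hat G_1).\tag{1}$$

The *failure set* $U_n$ consists of all $t$ at which (1) fails.

**Lemma II.2.** *If*

$$G_0^n[S_n\le t]\ge\hat G_0^n[S_n\le t],\qquad G_1^n[S_n\le t]\le\hat G_1^n[S_n\le t]\tag{2}$$

*for all $(G_0,G_1)\in\mathcal G_0\times\mathcal G_1$, then $t\notin U_n$ and $\delta^*=\mathbf 1\{S_n>t\}$ is minimax. Conversely, if $t\notin U_n$ and $\hat G_1^n[S_n=t]=0$, then (2) holds.*

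*Proof.* The test $\delta^*$ is Bayes for the pair, and (2) says that its risk is largest at the pair. This proves the first assertion.

For the converse, take tests $\delta_j$ whose worst-case risks tend to the common value in (1). Their excess risks at the pair are

$$\int|\delta_j-\delta^*|\,|e^t-e^{S_n}|\,d\hat G_0^n,$$

and these tend to zero. Since the densities are positive and ties are null, a subsequence converges to $\delta^*$ $\mu^n$-a.e. Dominated convergence gives $R_{n,t}(\delta^*;G_0,G_1)\le R_{n,t}(\delta^*;\hat G_0,\hat G_1)$ for all $G_0,G_1$. Varying one distribution at a time gives (2). ∎

In particular, by right-continuity, $U_1=\emptyset$ is equivalent to the single-sample minimax inequalities of [5].

### B. Perturbation of convolution powers

Let $F_\nu$ denote the distribution function of a law $\nu$ on $\mathbb R$. Telescoping gives

$$F_{\hat\nu^{*n}}-F_{\nu^{*n}}=\sum_{j=0}^{n-1}\Delta*\nu^{*j}*\hat\nu^{*(n-1-j)},\qquad \Delta=F_{\hat\nu}-F_\nu.\tag{3}$$

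Applied to $\nu_s=(1-s)\hat\nu+s\nu$, this yields

$$\lim_{s\downarrow0}\frac{F_{\hat\nu^{*n}}(x)-F_{\nu_s^{*n}}(x)}{s}=n\,\Delta*\hat\nu^{*(n-1)}(x).\tag{4}$$

## III. The structural constraints

### A. Necessary conditions

**Theorem III.1.** *Every $U_n$ is open, and $U_n=\emptyset$ implies $U_{n+1}=\emptyset$.*

*Proof.* Both sides of (1) are 1-Lipschitz functions of $e^t$, so $U_n$ is open.

Suppose $U_n=\emptyset$. By Lemma II.2, (2) holds outside a countable set of $t$, and hence everywhere by right-continuity. Let $\nu$ and $\hat\nu$ be the laws of $\ell$ under $G_1\in\mathcal G_1$ and $\hat G_1$. In the usual stochastic order, $\nu^{*n}\succeq\hat\nu^{*n}$.

By convexity the same holds for every $\nu_s$, so (4) gives $\nu*\hat\nu^{*(n-1)}\succeq\hat\nu^{*n}$. Convolution preserves the order, and therefore

$$\nu^{*(n+1)}\succeq\nu*\hat\nu^{*n}\succeq\hat\nu^{*(n+1)}.$$

The same argument with the order reversed applies to $\mathcal G_0$. Thus (2) holds at $n+1$ for all $t$. ∎

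### B. Assembling a class from directions

Both constructions use the following setting. The null is simple, $\Omega\subseteq\mathbb R$, all exponential moments of $\hat G_1$ are finite, and $\ell(x)=ax+b$ with $a>0$. Thresholding $S_n$ is then equivalent to thresholding $T_n=X_1+\dots+X_n$.

A probability density $f$ is *$\eta$-close* if $|f-\hat g_1|\le\eta\hat g_1$. A *direction* is a function $v$ with $\int v\,d\mu=0$ and $v/\hat g_1$ bounded. Its *profile* is

$$\Delta(x)=\int_{y>x}v(y)\,d\mu(y).$$

Adding $\varepsilon v$ to a density lowers the distribution function by $\varepsilon\Delta$. In convolutions, densities stand for the corresponding laws.

**Lemma III.2.** *Let $E\subseteq\mathbb N\times\mathbb R$, and let $(v_k)$ be an at most countable family of directions with profiles $\Delta_k$. Assume that $\int e^{\lambda x}\Delta_k(x)\,dx>0$ for all $k$ and all $\lambda\in\mathbb R$. Assume also that for each $k$ there is $\eta_k>0$ such that*

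$$\Delta_k*f_1*\dots*f_{n-1}(x)\ge0\tag{5}$$

*whenever $(n,x)\in E$ and the $f_i$ are $\eta_k$-close.*

*Then for every $\eta\in(0,1)$ there are $\varepsilon_k>0$ for which*

$$\mathcal G_1=\Big\{\hat g_1+\sum_k s_k\varepsilon_kv_k:\ 0\le s_k\le1\Big\}\tag{6}$$

*is a convex, $L^1$-compact class of $\eta$-close densities with the following properties.*

1. *$\hat G_1$ uniquely maximizes $D_u(\hat G_0,\cdot)$ for $u\in(0,1)$, and uniquely minimizes it for $u\notin[0,1]$.*
2. *$G_1^n[T_n\le x]\le\hat G_1^n[T_n\le x]$ for all $G_1\in\mathcal G_1$ and $(n,x)\in E$.*
3. *This inequality fails for some $G_1\in\mathcal G_1$ at any $(n,x)$ where $\Delta_k*\hat g_1^{*(n-1)}(x)<0$ for some $k$.*

*Proof.* Index the family by $k=1,2,\dots$ and arrange that $\eta\ge\eta_1\ge\eta_2\ge\cdots$. Choose $\varepsilon_k$ with $|\varepsilon_kv_k|\le2^{-k}\eta_k\hat g_1$. The class (6) is then a continuous affine image of a compact cube, and its members are $\eta$-close.

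Fix $g\ne\hat g_1$ in the class. Fubini's theorem gives $\int e^{\lambda x}v_k\,d\mu=\lambda\int e^{\lambda x}\Delta_k\,dx$. Hence the derivative of $D_u(\hat G_0,\cdot)$ at $\hat g_1$ toward $g$ is

$$u\int e^{(u-1)\ell}(g-\hat g_1)\,d\mu=u(u-1)\,a\,e^{(u-1)b}\sum_ks_k\varepsilon_k\int e^{(u-1)ax}\Delta_k(x)\,dx.$$

It has the sign of $u(u-1)$. Property 1 follows from concavity for $u\in(0,1)$ and convexity for $u\notin[0,1]$.

Next put $g^{(k)}=\hat g_1+\sum_{l\ge k}s_l\varepsilon_lv_l$. Both $g^{(k)}$ and $g^{(k+1)}$ are $\eta_k$-close. For $(n,x)\in E$, (3) and (5) show that $\{T_n\le x\}$ is no more likely under $g^{(k)}$ than under $g^{(k+1)}$. Since $g^{(1)}=g$ and $g^{(k)}\to\hat g_1$ in $L^1$, property 2 follows.

Property 3 is (4), applied to $\hat g_1+\varepsilon_kv_k$. ∎

## IV. The Gaussian construction

Let $\gamma_s$ be the centered Gaussian density of variance $s$, with $\gamma_0$ the unit mass at zero. Take

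$$\hat G_0=N(-1,1),\qquad\hat G_1=N(0,1),$$

so that $\hat g_1=\gamma_1$ and $S_n=T_n+n/2$.

The task is to create a failure at one sample size while confining the accompanying failures at smaller sample sizes to prescribed open sets.

### A. Construction

**Lemma IV.1.** *Let $V\subseteq\mathbb R$ be open and nonempty, $s>1$, $f\in C_c(\mathbb R)$ and $\varepsilon>0$. There is $w\in C_c^\infty(V)$ with $|w*\gamma_1-f|\le\varepsilon\gamma_s$ on $\mathbb R$.*

*Proof.* The functions $(w*\gamma_1)/\gamma_s$, for $w\in C_c^\infty(V)$, form a subspace of $C_0(\mathbb R)$. Suppose that a finite signed measure $\zeta$ annihilates it. Then

$$\int\frac{\gamma_1(x-y)}{\gamma_s(x)}\,d\zeta(x)=\sqrt s\,e^{-y^2/2}\int e^{xy}e^{-(1-1/s)x^2/2}\,d\zeta(x)$$

vanishes for $y\in V$. The right side is entire in $y$, so it vanishes identically. Taking $y$ imaginary and using uniqueness of Fourier transforms gives $\zeta=0$. By the Hahn–Banach theorem the subspace is dense, so it approximates $f/\gamma_s$ uniformly. ∎

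**Lemma IV.2.** *Let $M\ge0$, let $V_0,\dots,V_M$ be nonempty open sets, and let $x_0\in V_M$. There is $w\in C_c^\infty(\mathbb R)$ such that $\Delta=\gamma_{1/2}+w$ satisfies:*

- *(a) $\Delta*\gamma_m\ge\frac12\gamma_{m+1/2}$ outside $V_m$, for $0\le m\le M$;*
- *(b) $\Delta*\gamma_{M+1}\ge\frac12\gamma_{M+3/2}$ everywhere;*
- *(c) $\Delta*\gamma_M(x_0)<0$.*

*Proof.* The ratio $\gamma_1(x-y)/\gamma_{M+3/2}(x)$ is bounded for $x\in\mathbb R$ and $|y-x_0|\le1$. A sufficiently narrow bump $w_M\in C_c^\infty(V_M)$ can therefore be chosen with

$$w_M(x_0)=-2\gamma_{M+1/2}(x_0),\qquad|w_M|*\gamma_1\le\tfrac14\gamma_{M+3/2}.$$

For $m=M,\dots,1$ in turn, Lemma IV.1 provides $w_{m-1}\in C_c^\infty(V_{m-1})$ with

$$|w_{m-1}*\gamma_1-w_m|\le\frac{\gamma_{m+1/2}}{4M}.$$

Set $w=w_0$. For $0\le m\le M$,

$$|w*\gamma_m-w_m|\le\sum_{i=1}^m|w_{i-1}*\gamma_1-w_i|*\gamma_{m-i}\le\tfrac14\gamma_{m+1/2}.$$

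This gives (a), because $w_m$ vanishes outside $V_m$. It also gives $\Delta*\gamma_M(x_0)\le-\frac34\gamma_{M+1/2}(x_0)$, which is (c). One further convolution gives $|w*\gamma_{M+1}|\le\frac12\gamma_{M+3/2}$, which proves (b). ∎

### B. Chernoff dominance and stability

Let $\Delta$ be as in Lemma IV.2. For some $C$, one has $|\Delta|\le C\gamma_{1/2}$ and $|\Delta'|\le C\gamma_1$. Thus $v=-\Delta'$ is a direction with profile $\Delta$. By (b),

$$\int e^{\lambda x}\Delta\,dx=e^{-(M+1)\lambda^2/2}\int e^{\lambda x}(\Delta*\gamma_{M+1})\,dx>0\qquad(\lambda\in\mathbb R).$$

Choose $\eta'>0$ with $C[(1+\eta')^{M+1}-1]\le\frac12$. Let $f_1,f_2,\dots$ be $\eta'$-close. For $m\le M+1$, expanding each $f_i$ around $\gamma_1$ gives

$$|\Delta*f_1*\dots*f_m-\Delta*\gamma_m|\le[(1+\eta')^m-1]\,|\Delta|*\gamma_m\le\tfrac12\gamma_{m+1/2}.$$

Hence $\Delta*f_1*\dots*f_m$ is nonnegative outside $V_m$ for $m\le M$. It is nonnegative everywhere for $m=M+1$, and therefore for all larger $m$.

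### C. Main theorem

**Theorem IV.3.** *Let $W_1,W_2,\dots$ be open subsets of $\mathbb R$ such that $W_n=\emptyset$ implies $W_{n+1}=\emptyset$, and let $\eta\in(0,1)$. Put $\mathcal G_0=\{N(-1,1)\}$. There is a convex, compact class $\mathcal G_1\ni N(0,1)$, with all densities between $(1-\eta)\gamma_1$ and $(1+\eta)\gamma_1$, such that:*

- *(i) the Gaussian pair uniquely maximizes $D_u$ for every $u\in(0,1)$, and uniquely minimizes it for every $u\notin[0,1]$;*
- *(ii) $U_n=W_n$ for every $n$;*
- *(iii) for $n\ge3$, the test $\mathbf 1\{S_n>t\}$ is minimax at $(n,t)$ if and only if $t\notin W_n$.*

*Proof.* Put $V_m=W_{m+1}-(m+1)/2$. If $x_0\in V_M$, then $V_0,\dots,V_M$ are all nonempty, so Lemma IV.2 applies. By continuity, (c) holds on a neighborhood of $x_0$.

Countably many such neighborhoods cover each $V_M$. This gives a countable family of profiles $\Delta_k$ such that, for every $M$ and $x\in V_M$, some $\Delta_k*\gamma_M(x)$ is negative.

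By Section IV-B, Lemma III.2 applies with $E=\{(n,x):x\notin V_{n-1}\}$. It gives (i), and it shows that (2) holds exactly when $t\notin W_n$. Since $S_n$ has no atoms, Lemma II.2 gives (ii) and the "if" part of (iii).

Now suppose that $n\ge3$ and that $\delta^*=\mathbf 1\{S_n>t\}$ is minimax. The tests form a weak\*-compact convex set, and the priors on the cube in (6) form a weakly compact convex set. The averaged risk is affine and continuous in each argument. By the minimax theorem [13], there is a prior $\Pi$ whose Bayes risk is the minimax risk, and $\delta^*$ is Bayes against it.

Each ratio $g/\gamma_1$, for $g\in\mathcal G_1$, is continuous and bounded by 2. It tends to 1 at $\pm\infty$, because each $\Delta_k'/\gamma_1$ tends to zero and the series converges uniformly. The likelihood ratio of the $\Pi$-mixture to the null is $e^{S_n}H$, where

$$H(x_1,\dots,x_n)=\int\prod_{i=1}^n\frac{g(x_i)}{\gamma_1(x_i)}\,d\Pi(g)$$

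is continuous. As $\delta^*$ is Bayes, $e^{S_n}H\ge e^t$ on $\{S_n>t\}$ and $e^{S_n}H\le e^t$ on $\{S_n<t\}$. Hence $H=1$ on the hyperplane $\{S_n=t\}$.

Fix $x_1$, and let $x_2,\dots,x_{n-1}\to+\infty$ and $x_n\to-\infty$ within this hyperplane. This gives $\int g\,d\Pi=\gamma_1$. Every $g\ne\gamma_1$ in the class has mean $\sum_ks_k\varepsilon_k\int\Delta_k>0$, so $\Pi$ is concentrated at $\gamma_1$. Thus (1) holds, and $t\notin W_n$. ∎

Theorems III.1 and IV.3 together characterize the sequences of failure sets of uniformly Chernoff optimal pairs.

## V. The six-point construction

An unbounded likelihood ratio is unavoidable in Theorem IV.3, because (2) is trivial when $|t|>n\sup|\ell|$. For a bounded range of log prior odds, however, a finite space already allows arbitrary dependence on $n$.

### A. Construction

Let $\Omega=\{0,\dots,5\}$, $p\in(\frac12,1)$, $q=1-p$ and $r=p/q$. Take

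$$\hat G_0=\mathrm{Bin}(5,q),\qquad\hat G_1=\mathrm{Bin}(5,p),$$

so that $S_n=(2T_n-5n)\log r$. If $0<|t|<\log r$, there are no ties. In that case $S_n\le t$ is equivalent to $T_n\le K$, where

$$K=\lfloor5n/2\rfloor\quad(t>0),\qquad K=\lfloor(5n-1)/2\rfloor\quad(t<0).\tag{7}$$

Put $\kappa_n=\lfloor5n/2\rfloor$. These integers are $2,5,7,10,\dots$, and any two of them differ by at least 2. For $m\in\mathbb N$, define

$$P_m(z)=z^2+\Big(\kappa_m-\frac12\Big)z(z-1)^2+\frac{\kappa_m^2-1}{12}(z-1)^4=\sum_{j=0}^4c_jz^j.$$

Let $\Delta_m$ equal $c_jr^j$ on $[j,j+1)$ for $0\le j\le4$, and zero elsewhere. It is the profile of the direction $v_m(j)=\Delta_m(j-1)-\Delta_m(j)$.

The polynomial $P_m$ is strictly positive on $[0,\infty)$. Therefore

$$\int e^{\lambda x}\Delta_m(x)\,dx=P_m(re^\lambda)\int_0^1e^{\lambda x}\,dx>0\qquad(\lambda\in\mathbb R).\tag{8}$$

### B. Violation at a single sample size

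**Lemma V.1.** *For either value of $K$ in (7), $\Delta_m*\hat g_1^{*(n-1)}(K)$ is a positive multiple of $(\kappa_n-\kappa_m)^2-1$. It is thus negative for $n=m$ and positive for $n\ne m$.*

*Proof.* Put $N=5n-5$ and $J=5n-1-K$, and let $(x)_j$ denote the falling factorial. Then

$$\Delta_m*\hat g_1^{*(n-1)}(K)=p^Kq^{N-K}\sum_{j=0}^4c_j\binom N{K-j}=p^Kq^{N-K}\frac{N!}{K!\,J!}\sum_{j=0}^4c_j(K)_j(J)_{4-j}.\tag{9}$$

Since $c_j=c_{4-j}$, the last sum is symmetric in $K$ and $J$. Write $\kappa=\kappa_n$ and

$$Q(\kappa)=2c_0(\kappa-2)(\kappa-3)+2c_1\kappa(\kappa-2)+c_2\kappa(\kappa-1).$$

For odd $n$, one has $K=J=\kappa\ge2$, and the sum equals $\kappa(\kappa-1)Q(\kappa)$. For even $n$, one has $\{K,J\}=\{\kappa,\kappa-1\}$ with $\kappa\ge5$, and the sum equals $(\kappa-1)(\kappa-2)Q(\kappa)$.

With $\alpha=\kappa_m-\frac12$ and $\beta=(\kappa_m^2-1)/12$, the coefficients are $c_0=\beta$, $c_1=\alpha-4\beta$ and $c_2=1-2\alpha+6\beta$. Substitution gives

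$$Q(\kappa)=\kappa(\kappa-1)-2\alpha\kappa+12\beta=(\kappa-\kappa_m)^2-1.\qquad∎$$

### C. Main theorem

**Theorem V.2.** *Let $A\subseteq\mathbb N$ be arbitrary, let $p\in(\frac12,1)$, and put $\mathcal G_0=\{\mathrm{Bin}(5,q)\}$. There is a convex, compact class $\mathcal G_1\ni\mathrm{Bin}(5,p)$ on six points, with likelihood ratios uniformly bounded away from $0$ and $\infty$, such that:*

- *(i) the binomial pair uniquely maximizes $D_u$ for every $u\in(0,1)$;*
- *(ii) if $n\in A$, the pair is least favorable at $(n,t)$ for every $|t|<\log r$;*
- *(iii) if $n\notin A$, it is least favorable at no $(n,t)$ with $0<|t|<\log r$.*

*Proof.* Use the directions $v_m$ with $m\notin A$. Let $E$ consist of the pairs $(n,K)$ with $n\in A$ and $K$ as in (7). In view of (8), only (5) remains to be checked.

Pólya's theorem [12] states that if a polynomial $P$ is strictly positive on $[0,\infty)$, then all coefficients of $(1+z)^NP(z)$, up to its degree, are strictly positive for large $N$. The first equality in (9) holds for every integer $K$. Hence, for some $M$, the function $\Delta_m*\hat g_1^{*M}$ is strictly positive at $0,1,\dots,5M+4$.

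Lemma V.1 also gives strict positivity of $\Delta_m*\hat g_1^{*(n-1)}(K)$ for $(n,K)\in E$ with $n\le M$. These finitely many strict inequalities persist when the factors $\hat g_1$ are replaced by sufficiently close densities $f_i$.

The function $\Delta_m*f_1*\dots*f_M$ vanishes at all other integers. It is therefore nonnegative on $\mathbb Z$, and remains so after further convolutions. This proves (5) for all $(n,K)\in E$.

Lemmas III.2 and II.2 now give (i), (iii), and (ii) for $t\ne0$. The case $t=0$ of (ii) follows because $U_n$ is open. All likelihood ratios lie in $[(1-\eta)r^{-5},(1+\eta)r^5]$. ∎

## VI. Minimality of the construction

For a compact interval $I\subset\mathbb R$ of positive length, put

$$A_I=\{n:U_n\cap I=\emptyset\}.$$

Choosing $p$ close to 1 in Theorem V.2 shows that, for every such $I$, every subset of $\mathbb N$ occurs as $A_I$ on six points.

### A. Five points are insufficient

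**Theorem VI.1.** *Let $|\Omega|\le5$, let both classes be convex, and let the pair be uniformly Chernoff optimal, with distinct positive densities. Then $A_I$ is finite or cofinite. If $|\Omega|\le3$, it is cofinite.*

Since $U_n$ is open, Lemma II.2 shows that $n\in A_I$ exactly when (2) holds at every $t\in I$ that is not an atom of $S_n$. At such $t$, the two inequalities in (2) are exchanged by swapping the hypotheses and replacing $(\ell,I)$ by $(-\ell,-I)$. It is therefore enough to analyze $\mathcal G_1$.

Let $x_1<\dots<x_k$ be the values of $\ell$, so that $2\le k\le5$. Let $\nu$ and $\hat\nu$ be the laws of $\ell$ under $G_1$ and $\hat G_1$. The function $\Delta_\nu=F_{\hat\nu}-F_\nu$ lies in the finite-dimensional space of functions that are constant on each $[x_i,x_{i+1})$ and zero elsewhere. On this space, define $\psi_\Delta(s)=\int e^{-sx}\Delta(x)\,dx$. Then

$$\int e^{-sx}\,d\nu=\int e^{-sx}\,d\hat\nu-s\,\psi_{\Delta_\nu}(s).\tag{10}$$

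The derivative of $D_{1-s}(\hat G_0,\cdot)$ at $\hat G_1$ toward $G_1$ is $-s(1-s)\psi_{\Delta_\nu}(s)$. Uniform Chernoff optimality thus gives $\psi_\Delta\ge0$ on $(0,1)$ for every $\Delta$ in the compact set

$$\mathcal K=\overline{\{\Delta_\nu/\|\Delta_\nu\|_\infty:\ G_1\in\mathcal G_1,\ \nu\ne\hat\nu\}}.$$

The function $s\mapsto\int e^{-sx}d\hat\nu$ is strictly convex and equals 1 at $s=0$ and $s=1$. Let $\theta\in(0,1)$ be its minimizer and $\rho$ its minimum. The tilted law $\tau=\rho^{-1}e^{-\theta x}\hat\nu$ has mean zero and variance $\sigma^2>0$. With $\tilde\Delta(x)=e^{-\theta x}\Delta(x)$,

$$\Delta*\hat\nu^{*m}(t)=e^{\theta t}\rho^m\,\tilde\Delta*\tau^{*m}(t).$$

Call $\mathcal G_1$ *tangent* if $\psi_\Delta(\theta)=0$ for some $\Delta\in\mathcal K$. The function $s\psi_\Delta(s)$ is a nontrivial combination of $k$ exponentials, so by Rolle's theorem it has at most $k-1$ real zeros, counted with multiplicity. Hence $\psi_\Delta$ has at most $k-2\le3$ zeros. A zero at $\theta$ has even multiplicity, so tangency forces

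$$k\ge4,\qquad\psi_\Delta'(\theta)=0,\qquad\psi_\Delta''(\theta)>0.\tag{11}$$

This is the only place where the bound of five points is used.

Finally, let $\Gamma$ be the additive group generated by the differences $x_i-x_j$. It is either dense in $\mathbb R$ or of the form $h\mathbb Z$.

### B. The tangent case

**Lemma VI.2.** *If $\mathcal G_1$ is tangent, then $A_I$ is finite.*

*Proof.* Take $\Delta\in\mathcal K$ with $\psi_\Delta(\theta)=0$. If $n=m+1\in A_I$, then (4) and passage to the closure show that $H_m=\tilde\Delta*\tau^{*m}$ is nonnegative at all but finitely many points of $I$.

By (11), the Fourier transform of $\tilde\Delta$ satisfies

$$\Psi(\xi)=\psi_\Delta(\theta-i\xi)=-c\xi^2+O(|\xi|^3),\qquad c>0,$$

and it is bounded on $\mathbb R$. Let $\varphi$ be the characteristic function of $\tau$. Fix a small $\xi_0>0$ with $|\varphi(\xi)|\le e^{-\sigma^2\xi^2/4}$ for $|\xi|\le\xi_0$.

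Let $B$ be any continuous function with $B(0)=1$. Rescaling $\xi$ by $\sqrt m$ and using dominated convergence gives

$$m^{3/2}\int_{|\xi|\le\xi_0}B\,\Psi\,\varphi^me^{-i\xi t}\,d\xi\ \longrightarrow\ -c\int\xi^2e^{-\sigma^2\xi^2/2}\,d\xi<0,\tag{12}$$

uniformly for $t$ in bounded sets.

*Dense $\Gamma$.* Choose $t_0$ and a positive $h\in\Gamma$ with $[t_0-2h,t_0+2h]\subset I$. Let $\chi$ be the density of $t_0$ plus four independent variables uniform on $[-h/2,h/2]$. Parseval's identity gives

$$0\le2\pi\int\chi H_m\,dt=\int B\,\Psi\,\varphi^me^{-i\xi t_0}\,d\xi,\qquad B(\xi)=\Big(\frac{\sin(h\xi/2)}{h\xi/2}\Big)^4.$$

Now

$$1-|\varphi(\xi)|^2=2\sum_{i,j}\tau\{x_i\}\tau\{x_j\}\sin^2\frac{(x_i-x_j)\xi}2.$$

Since $h$ is an integer combination of the differences and $|\sin|$ is subadditive, $\sin^2(h\xi/2)\le C(1-|\varphi(\xi)|^2)$ for all $\xi$. Consequently

$$B\,|\varphi|^m\le C'\xi^{-4}(1-|\varphi|^2)^2|\varphi|^m\le C''\xi^{-4}m^{-2}.$$

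The range $|\xi|>\xi_0$ thus contributes $O(m^{-2})$. For large $m$, this contradicts (12).

*Lattice $\Gamma=h\mathbb Z$.* The function $\Delta*\hat\nu^{*m}$ is constant on each cell $[y,y+h)$ with $y\in nx_1+h\mathbb Z$. Hence $H_m(t_m)\ge0$ at some $t_m\in nx_1+h\mathbb Z$ within distance $h$ of $I$. Moreover,

$$\sum_{y\in x_1+h\mathbb Z}\tilde\Delta(y)e^{i\xi y}=\frac{\Psi(\xi)}{\int_0^he^{-(\theta-i\xi)x}\,dx},\tag{13}$$

and the denominator never vanishes because $\theta>0$.

By discrete Fourier inversion, $H_m(t_m)$ is a fixed positive multiple of $\int_{|\xi|\le\pi/h}B\Psi\varphi^me^{-i\xi t_m}d\xi$, for a continuous $B$ with $B(0)=1$. Take $\xi_0<\pi/h$. On $\xi_0\le|\xi|\le\pi/h$ one has $|\varphi|<1$, so this range contributes an exponentially small amount. Again (12) gives a contradiction for large $m$. ∎

### C. The nontangent case

The next lemma is a version of the large-sample comparison in [8] that is uniform over the class. It uses the local limit theorems of Stone [14] and Gnedenko [15]. For dense $\Gamma$ and a bounded interval $J$, the first states that

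$$\sigma\sqrt{2\pi m}\;\tau^{*m}(y+J)=|J|\,e^{-y^2/(2m\sigma^2)}+o(1)$$

uniformly in $y\in\mathbb R$. For $\Gamma=h\mathbb Z$, the second states that

$$\sigma\sqrt{2\pi m}\;\tau^{*m}\{y\}=h\,e^{-y^2/(2m\sigma^2)}+o(1)$$

uniformly in $y\in mx_1+h\mathbb Z$.

**Lemma VI.3.** *If $\mathcal G_1$ is not tangent, then for all large $n$ the second inequality in (2) holds for every $G_1\in\mathcal G_1$ and $t\in I$.*

*Proof.* Write $\Delta=\Delta_\nu$ and $\varepsilon=\|\Delta\|_\infty$; the case $\varepsilon=0$ is trivial. The positive constants $c,C$ below do not depend on $\nu$, $t$ or $n$. By compactness of $\mathcal K$, $\psi_\Delta(\theta)\ge c\varepsilon$.

Since $F_{\hat\nu^{*n}}(t)=\rho^n\int_{x\le t}e^{\theta x}d\tau^{*n}$, the local limit theorems give, for large $n$,

$$F_{\hat\nu^{*n}}(t)\ge c\rho^nn^{-1/2}\qquad(t\in I).\tag{14}$$

They also give, for large $m$,

$$\tilde\Delta*\tau^{*m}(y)\ge c\,\varepsilon\,m^{-1/2}\qquad(|y|\le m^{2/5}).\tag{15}$$

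To verify (15) for dense $\Gamma$, approximate the finitely many functions $e^{-\theta x}\mathbf 1_{[x_i,x_{i+1})}(x)$ by step functions. This yields $\sigma\sqrt{2\pi m}\,\tilde\Delta*\tau^{*m}(y)=\psi_\Delta(\theta)+\varepsilon\,o(1)$, uniformly in $\nu$ and $y$. In the lattice case, the main term is $h$ times the sum of $\tilde\Delta$ over a coset of $h\mathbb Z$. By (13) at $\xi=0$, this is at least $e^{-\theta h}\psi_\Delta(\theta)$.

Suppose first that $\varepsilon\ge n^{-3/4}$. Markov's inequality and (10) give

$$F_{\nu^{*n}}(t)\le e^{\theta t}\big(\rho-\theta\psi_\Delta(\theta)\big)^n\le C\rho^ne^{-cn^{1/4}}.$$

For large $n$ this is below the bound in (14).

Suppose next that $\varepsilon<n^{-3/4}$. Let $\tau_\nu$ be the normalization of $e^{-\theta x}\nu$. Its atoms differ from those of $\tau$ by $O(\varepsilon)$. Hence $\tau_\nu=(1-C\varepsilon)\tau+C\varepsilon\,\omega$ for a law $\omega$ on $\{x_1,\dots,x_k\}$. The $j$th term of (3), evaluated at $t$, is a positive multiple of

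$$\tilde\Delta*\tau_\nu^{*j}*\tau^{*(n-1-j)}(t)=\mathbb E\big[\tilde\Delta*\tau^{*(n-1-Z)}*\omega^{*Z}(t)\big],\qquad Z\sim\mathrm{Bin}(j,C\varepsilon).$$

When $Z\le n^{1/3}$, the expression inside the expectation is at least $c\varepsilon n^{-1/2}$, by (15). It is always at least $-C\varepsilon$. Finally,

$$\mathbb P[Z>n^{1/3}]\le2^{-n^{1/3}}\,\mathbb E[2^Z]\le2^{-n^{1/3}}e^{Cn^{1/4}}=o(n^{-1/2}).$$

So every term of (3) is positive for large $n$. ∎

*Proof of Theorem VI.1.* If either class is tangent, $A_I$ is finite by Lemma VI.2. Otherwise Lemma VI.3 applies to both classes, and $A_I$ is cofinite. By (11), tangency is impossible on at most three points. ∎

**Remark VI.4.** The three-point assertion is also sharp. On four points, take $\mathrm{Bin}(3,q)$ and $\mathrm{Bin}(3,p)$, and replace $P_m$ by $(z-1)^2$. Since this polynomial is nonnegative, the pair is uniformly Chernoff optimal on a short segment in the resulting direction. The analogue of the last sum in (9) is $(K-J)^2-(K+J)$, with $K+J=3n-1$ and $|K-J|\le1$. It is negative for every $n$. By (4), $A_I=\emptyset$ whenever $I\subset(-\log r,\log r)$.

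## VII. Discussion

### A. Implications for test design

Least favorability for all priors at one sample size guarantees the same at every larger sample size, by Theorem III.1. No such guarantee is available once any nonempty open set of priors is left unchecked. Indeed, in Theorem IV.3 one can take $W_n$ equal to that set for $n\le N$, and $W_n=\mathbb R$ for $n>N$. This remains true when the alternatives are arbitrarily close to a Gaussian and the pair optimizes $D_u$ at every real order.

### B. Scope and open problems

The results concern exact optimality. They locate the strict inequality in (1) but give no quantitative lower bound on the gap, which may be very small. Theorem V.2 concerns least favorability of the pair; failure of the test itself is proved only for the Gaussian construction with $n\ge3$.

Theorem VI.1 uses an interval of priors. Whether every set of sample sizes can occur at a single prior on four or five points is not settled here. The possible sequences $(U_n)$ for a fixed pair with bounded likelihood ratio also remain to be characterized.

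## VIII. Conclusion

For convex classes and pairs with positive densities, uniform Chernoff optimality places no restriction on the failure sets beyond the two that hold for every such pair. One Gaussian pair realizes all the remaining possibilities. On a nondegenerate compact interval of log prior odds, six points are necessary and sufficient to realize every set of sample sizes.
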